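# A sphere-packing law for regional weight bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Regional summaries of a Bayesian posterior are certified by intervals for the total weight of each region. We determine how narrow these intervals can be when a region is a product of groups and the available information consists of score requests and swap tables, which bound the effect of changing one group. The answer is the sphere-packing exponent of a channel built from the tables. Writing this exponent at rate $\log N$ as $\log F(N)$, the best worst-case endpoint ratio from $N$ nonadaptive requests is $F(N)$. With adaptive requests it is $\max\{1,F(N)/N\}$. Both statements hold up to a factor, in budget and ratio, that is polynomial in the sum of squared swap bounds and exponential in the largest one. This factor has no further dependence on the number of groups or models. For symmetric tables, bounded group sizes, and vanishing swap bounds whose squares have a diverging sum, the adaptive cost of a fixed accuracy is the fourth root of the nonadaptive cost, to leading order in the exponent. The lower bounds also limit mass certificates. They do not apply to methods that use the algebraic form of the score.

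## 1 Introduction

Many Bayesian models can share one pattern, such as selecting one predictor from each of several groups of substitutes. Li, Nguyen, and Lu (2026) report such patterns as regions. Their Adaptive Regional Selection (ARS) chooses a simple union of regions and certifies its posterior mass from an interval for each regional weight. A region can be dropped only when its upper endpoint is small enough, so wide intervals lead to long summaries.

Their grouping result estimates a regional weight from order $e^{2\rho}$ score requests when the log weights vary by at most $\rho$. Their path bound supplies $\rho$ by tabulating the effect of a change within each group and adding the largest entries. With $H$ groups and swap bound $L$, this count is at least of order $e^{2HL}$. We ask what the same tables permit under the best possible procedure:

$$
\text{given } N \text{ score requests, minimize the worst-case ratio } \overline Z/\underline Z \text{ of a valid interval.} \tag{P}
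$$

We obtain three results. The overhead factor in them is specified in Theorem 2.

1. *The full trade-off between budget and width.* For arbitrary swap tables, the value of (P) is an explicit profile $F(N)$ for nonadaptive procedures and $\max\{1,F(N)/N\}$ for adaptive ones, up to the overhead. Adaptation therefore narrows the interval by the budget itself, until constant accuracy is reached.
2. *The extent of the grouping advantage.* For symmetric tables with bounded entries and group sizes, a bounded number of requests suffices exactly when the sum of *squared* swap bounds is bounded. The number is polynomial in $H$ exactly when this sum is $O(\log H)$.
3. *Consequences for selection.* The intervals can be used directly in the conservative problem of ARS. Conversely, a procedure with far fewer than $N$ requests cannot reliably drop a region that lies below the mass tolerance by a factor smaller than $F(N)/N$.

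### 1.1 Related work

The closest work is by Mathé and Novak (2007), who study integration against an unnormalized density. When only its ratio is bounded, simple Monte Carlo is essentially optimal. For log-concave, log-Lipschitz densities, they show that an adaptive Metropolis method is much better. We assume no concavity and determine the gain from adaptation at every budget. Ge, Lee, and Lu (2020) and Holzmüller and Bach (2023) give query bounds for normalizing constants under convexity or smoothness on continuous spaces.

Chatterjee and Diaconis (2018) relate the cost of importance sampling to a Kullback–Leibler (KL) divergence, and Block and Shetty (2026) characterize partition-function estimation from a fixed proposal. Our nonadaptive bound at fixed accuracy is a minimax form of the former result. The trade-off at smaller budgets and the adaptive rates are, to our knowledge, new. Table 1 compares the rates in the leading example of Li, Nguyen, and Lu.

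**Table 1.** Limit of $H^{-1}\log(\text{requests})$ at fixed accuracy, for $H$ pairs with swap bound $L$.

| Method | Exponent | As $L\to0$ | $L=1$ |
|---|---|---|---|
| ARS sample count from the path bound, uniform proposal | $2L$ | $2L$ | 2 |
| Enumeration | $\log 2$ | $\log 2$ | .693 |
| Optimal nonadaptive | $\frac L2\tanh\frac L2-\log\cosh\frac L2$ | $L^2/8$ | .111 |
| Optimal adaptive | $\max_{0\le t\le1}\{t\log\cosh\frac L2-\log\cosh\frac{tL}2\}$ | $L^2/32$ | .029 |

Our adaptive estimator is a form of umbrella sampling (Torrie and Valleau, 1977), related to bridge sampling (Meng and Wong, 1996). Chehab, Hyvärinen, and Risteski (2023) analyze such estimators given exact draws. A preprint on Gaussian tilts (arXiv:2612.35381) also runs a chain on a mixture of reference and target and searches over the mixing weight. Our contribution is the optimality analysis under swap tables.

That analysis borrows sequential coupling from Marton (1986) and the path method from Sinclair (1992). The saddle point in Lemma A.1 is classical (Gallager, 1965; Sibson, 1969), and Proposition 1(a) quantifies Gallager's calculation for very noisy channels. The main new step is the pointwise coupling bound in Lemmas A.2 and A.3.

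### 1.2 Organization of the paper

Section 2 introduces the weight class and its profile. Section 3 gives the procedures and their guarantees, and Section 4 discusses limitations. Appendices A and B contain all proofs.

## 2 Regional weights under swap bounds

### 2.1 Weight class and score requests

A *region* is a finite product $R=\mathcal U_1\times\cdots\times\mathcal U_H$. In variable selection, $\mathcal U_h$ lists the supports allowed within group $h$. A *swap table* is a function $d_h:\mathcal U_h^2\to\mathbb R$ with $d_h(a,a)=0$ and $d_h(a,c)\le d_h(a,b)+d_h(b,c)$. It need not be symmetric. Let $\mathcal S$ contain all positive weights $s$ such that

$$
s(x)\le s(y)\exp\Big\{\sum_h d_h(x_h,y_h)\Big\}\qquad(x,y\in R). \tag{1}
$$

This class is closed under positive scaling, sums, maxima, and minima. The Gaussian tables of Li, Nguyen, and Lu (2026, Appendix B) have this form once their entries are replaced by shortest-path distances. Put

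$$
L_h=\tfrac12\max_{a,b}\{d_h(a,b)+d_h(b,a)\},\qquad L=\max_hL_h,\qquad V=\sum_hL_h^2 .
$$

We call $L_h$ the *swap bound* of group $h$. The target is $Z=\sum_{x\in R}s(x)$, and $\mu=s/Z$ is the posterior within the region.

A procedure knows the tables, may randomize, and learns about $s$ only through *score requests* $x\mapsto s(x)$. It is *nonadaptive* if the requested states are chosen before any score is seen. Sampling from a fixed proposal with optional early stopping is included.

Let $r_{\rm ad}(N)$ be the infimum of all $r$ for which some procedure with at most $N$ requests has the following property. For every $s\in\mathcal S$, with probability at least $3/4$, it returns an interval $[\underline Z,\overline Z]$ that contains $Z$ and satisfies $\overline Z\le r\underline Z$. Define $r_{\rm na}(N)$ in the same way for nonadaptive procedures.

### 2.2 The sphere-packing profile

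Let $\mathcal K_h$ be the set of probability vectors $k$ on $\mathcal U_h$ with $k(a)\le e^{d_h(a,b)}k(b)$ for all $a,b$. It is compact and convex, and it contains the normalization of $e^{d_h(\cdot,b)}$. For $t\in[0,1]$ and real $N\ge1$, define

$$
\beta_h(t)=\max_{q\in\mathcal K_h}\min_{k\in\mathcal K_h}\sum_aq(a)^{1-t}k(a)^t,\qquad
\beta=\prod_h\beta_h,\qquad
F(N)=N\sup_{0<t\le1}\{N\beta(t)\}^{-1/t}. \tag{2}
$$

Taking $t=1$ shows that $F(N)\ge1$. Also, $F(N)\le N$ exactly when $N$ is at least

$$
N^\star=\max_{0\le t\le1}1/\beta(t).
$$

Consider the channel whose input is a vector $k\in\mathcal K_h$ and whose output is a draw from $k$. By Lemma A.1, $-t^{-1}\log\beta_h(t)$ is its Gallager function $E_0$ at $(1-t)/t$. Thus $\log F(N)$ is the sphere-packing exponent of the product channel at rate $\log N$ (Shannon, Gallager, and Berlekamp, 1967). We use no coding theorem. The corresponding capacity is

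$$
I=\sum_hI_h,\qquad I_h=\min_{q\in\mathcal K_h}\max_{k\in\mathcal K_h}\operatorname{KL}(k\,\|\,q).
$$

**Example 1 (Substitutable pairs).** Let $\mathcal U_h$ have two states at distance $L_h$. Then $\mathcal K_h$ is the segment with endpoints proportional to $(e^{\pm L_h/2},e^{\mp L_h/2})$. By convexity and symmetry, the worst $k$ is an endpoint and the best $q$ is uniform, in both definitions. Hence

$$
\beta_h(t)=\frac{\cosh(tL_h/2)}{\cosh(L_h/2)^t},\qquad I_h=\frac{L_h}2\tanh\frac{L_h}2-\log\cosh\frac{L_h}2. \qquad\square
$$

### 2.3 Why squared swap bounds matter

The next result relates $N^\star$ to the capacity and to $V$.

**Proposition 1 (Size of the threshold).**

(a) For arbitrary tables, $e^{-2L}I/4\le\log N^\star\le e^{2L}I/4$.

(b) Suppose (i) every table is symmetric; and (ii) $|\mathcal U_h|\le m$ for every $h$. Then

$$
\frac{e^{-L}V}{32m}\le\log N^\star\le\sum_h\log\cosh\frac{L_h}4\le\frac V{32}.
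$$

The proof is in Appendix B. Section 3 shows that $N^\star$ is the adaptive cost of a fixed accuracy, up to the overhead.

## 3 Optimal regional bounds

### 3.1 Blocks and proposals

Both procedures use one proposal, built from the tables and a tolerance $\eta\in(0,1/4]$. Let $T=\lceil C_0\{V+\log(1/\eta)\}\rceil$, where $C_0$ is a sufficiently large absolute constant.

*Blocks.* Each group with $L_h^2>1/(16T)$ forms its own block. Pack the remaining groups in order, closing a block once its sum of $L_h^2$ exceeds $1/(16T)$. Each packed block has sum at most $1/(8T)$. The total number of blocks is $B\le16TV+1\le17T^2$.

*Proposals.* For $0<t<1$, let $q_{h,t}$ be the maximizer in (2) given by Lemma A.1. Choose $q_{h,0},q_{h,1}\in\mathcal K_h$ arbitrarily. Set $n=BT$ and $A=5(n+1)$. Write a *stage* $i\in\{0,\ldots,n\}$ as $i=jB+l$ with $0\le l<B$. At that stage, groups in the first $l$ blocks have *level* $t_{ih}=(j+1)/T$, and the others have level $t_{ih}=j/T$. Define

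$$
q^{(i)}=\bigotimes_hq_{h,t_{ih}},\qquad \bar q=\frac1{n+1}\sum_{i=0}^nq^{(i)},\qquad q^\circ=q^{(0)}.
$$

All these laws belong to $\mathcal S$. In Example 1 they can all be taken uniform.

### 3.2 The algorithm

The nonadaptive procedure is importance sampling from $\bar q$, with the interval given in Appendix A.4. The adaptive procedure runs a Metropolis chain on the sum of $\bar q$ and a rescaled target. For pairs, this amounts to adding a constant to every model weight.

**Algorithm 1 (Adaptive regional interval).** *Input:* tables, score evaluator, $N\ge1$, and $u\in(0,1/2]$. Set $\eta=u/30$ and

$$
J=\lceil\eta^{-2}\log(80T)\rceil,\qquad \ell=\lceil64n^2ABe^{1+2L}N\eta^{-2}\rceil,\qquad c=\max\{1,F(N)/N\}.
$$

1. Draw $Y\sim q^\circ$ and put $z_0=s(Y)/q^\circ(Y)$.
2. For each $z=2^jz_0$ with integer $|j|\le2T$, put $w=\bar q+s/z$. Run $J$ independent chains for $\ell$ steps, each started from $\bar q$. A step from $y$ holds with probability $1/2$. Otherwise it redraws a uniformly chosen block from $q^\circ$ and accepts the result $y'$ with probability $\min\{1,w(y')q^\circ(y)/[w(y)q^\circ(y')]\}$.
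3. Let $\widehat\theta(z)$ be the average of $\bar q/w$ over the $J$ final states. Let $\hat z$ be the smallest grid value with $\widehat\theta(\hat z)\ge2/5$, and report failure if there is none.
4. Return the interval $[\hat z/2,\,2c\hat z]$ and the estimate $\widehat Z=\hat z\{1-\widehat\theta(\hat z)\}/\widehat\theta(\hat z)$.

### 3.3 Guarantees and scope

**Theorem 2 (Sphere-packing law).** Assume (i) $R$ is a finite product with known swap tables; and (ii) $s\in\mathcal S$ is available only through score requests. Put $P=C_1e^{2L}(1+V)^{13}$ for a suitable absolute constant $C_1$. For every $N\ge1$:

(a) Nonadaptive procedures satisfy
$$r_{\rm na}(N/3)\ge F(N),\qquad r_{\rm na}(PN)\le P\,F(N).$$

(b) Adaptive procedures satisfy
$$r_{\rm ad}(N/3)\ge F(N)/N,\qquad r_{\rm ad}(PN)\le4\max\{1,F(N)/N\}.$$

(c) If $N\ge N^\star$, Algorithm 1 uses at most $Pu^{-5}N$ requests and gives $|\widehat Z/Z-1|\le u$ with probability at least $3/4$.

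Taking medians over $O(\log(1/\delta))$ repetitions raises the confidence to $1-\delta$. Let $N_{\rm ad}$ and $N_{\rm na}$ be the least budgets that attain endpoint ratio four.

**Corollary 3 (Exponents and fixed accuracy).**

(a) Suppose all groups share one fixed table, and put $E(\alpha)=\sup_{0<t\le1}\{-\log\beta_1(t)-(1-t)\alpha\}/t$. For every $\alpha>0$, as $H\to\infty$,
$$H^{-1}\log r_{\rm na}(e^{H\alpha})\to E(\alpha),\qquad H^{-1}\log r_{\rm ad}(e^{H\alpha})\to\max\{0,E(\alpha)-\alpha\}.$$

(b) For arbitrary tables, $N^\star/15\le N_{\rm ad}\le PN^\star$ and $\log N_{\rm na}=I+O(\sqrt{1+V})$, with an absolute implied constant.

(c) For symmetric tables with bounded group sizes, $L\to0$, and $V\to\infty$, we have $\log N_{\rm ad}/\log N_{\rm na}\to1/4$.

Part (b) and Example 1 give the last two rows of Table 1. Part (b) and Proposition 1(b) give the second result listed in the introduction.

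For selection, let $C^*_\epsilon$ be the least additive complexity of a union of terminal regions that omits posterior mass at most $\epsilon\in(0,1)$. The conservative problem of ARS minimizes complexity subject to $(1-\epsilon)\sum_{\rm omitted}\overline Z_v\le\epsilon\sum_{\rm retained}\underline Z_v$.

**Corollary 4 (Mass certificates).**

(a) Suppose the terminal regions are $R$ and one region of known weight $Z_0$, so that $R$ may be omitted exactly when $Z\le z^*=\epsilon Z_0/(1-\epsilon)$. Let $1\le c'<F(N)/N$. There is a product weight in $\mathcal S$ with $Z=z^*/c'$ that has the following property. If a procedure uses at most $N'$ requests and wrongly omits $R$ with probability at most $\delta$ throughout $\mathcal S$, then on this weight it omits $R$ with probability at most $\delta+N'/N$.

(b) Suppose all $K$ terminal regions satisfy the assumptions of Theorem 2, with constants $P_v,N_v^\star$, and let $0<u\le1/4$. After $O\{u^{-5}\log(2K/\delta)\sum_vP_vN^\star_v\}$ requests, with probability at least $1-\delta$, the conservative problem returns a union with omitted mass at most $\epsilon$ and complexity at most $C^*_{(1-4u)\epsilon}$.

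*Scope.* The lower bounds are worst-case statements over $\mathcal S$, and the hard weights need not be Gaussian regression posteriors. They limit what can be extracted from swap tables and scores. They do not limit the spectral bounds or envelopes of ARS, which use the design matrix. Only score requests are counted.

Some exponential dependence of $P$ on $L$ is necessary. Take one group with $m=\lfloor e^L/5\rfloor\ge2$ states at mutual distance $L$. Then $N^\star\le\cosh(L/4)$, yet detecting one state of weight $e^L$ among unit weights takes order $m$ requests.

## 4 Discussion

Adding the largest entries of the swap tables loses much of their information. For small symmetric swap bounds and bounded groups, the logarithm of the required budget is governed by $\sum_hL_h^2$ rather than $\sum_hL_h$. Below that budget, the sphere-packing profile gives the uncertainty that must remain, and hence how small a region must be before it can be dropped.

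ARS adapts its allocation across regions and fixes the proposal within each sampling stream. Theorem 2 measures the further gain from choosing states adaptively inside a region. The overhead $P$ is large and unoptimized, so we do not claim a practical improvement at the dimensions studied by Li, Nguyen, and Lu.

Two questions remain open. Algorithm 1 uses long sequential runs, and we do not determine the optimal width for a fixed number of batches greater than one. The proofs also rely on product structure, so they do not cover regions formed by the acyclic orientations of a network skeleton.

## A Proofs of the main results

Appendix A.1 treats a single group, and Appendix A.2 proves the lower bounds. Appendix A.3 constructs a random path from $\bar q$ to $\mu$, from which Appendices A.4 and A.5 derive the two upper bounds. Appendix A.6 proves the corollaries.

We use McDiarmid's (1989) inequality. If a function $f$ of independent variables changes by at most $c_i$ when variable $i$ changes, then $\Pr(|f-\mathbb Ef|>x)\le2\exp(-2x^2/\sum_ic_i^2)$.

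### A.1 Local inequalities

For $q,k\in\mathcal K_h$, the oscillation of $\log(k/q)$ is at most $2L_h$. Put $\psi(t)=\log\sum_aq(a)^{1-t}k(a)^t$. Its second derivative is the variance of $\log(k/q)$ under the law proportional to $q^{1-t}k^t$. Therefore

$$
\psi(0)=\psi(1)=0,\qquad \psi'(1)=\operatorname{KL}(k\,\|\,q),\qquad 0\le\psi''\le L_h^2\ \text{ on }\mathbb R. \tag{A.1}
$$

It follows that $|\psi'|\le L_h^2/2$ on $[0,1]$ and $\psi(2)\le L_h^2$. In particular, $\log\beta_h$ is $(L_h^2/2)$-Lipschitz and $F(1)\le e^{V/2}$.

For a probability law in $\mathcal S$, the conditional law of $x_h$ given $x_{<h}$ belongs to $\mathcal K_h$. This follows by summing (1) over the later coordinates. Applying $\psi(2)\le L_h^2$ to coordinates $H,H-1,\ldots,1$ in turn gives

$$
\sum_x\pi(x)^2/\pi'(x)\le e^V\qquad\text{for all probability laws }\pi,\pi'\in\mathcal S. \tag{A.2}
$$

**Lemma A.1 (Saddle point).** For $0<t<1$, there are $q=q_{h,t}\in\mathcal K_h$ and a finitely supported law $\Lambda_{h,t}$ on $\mathcal K_h$ such that

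(a) $\mathbb E_{k\sim\Lambda_{h,t}}k(a)^t=\beta_h(t)q(a)^t$ for every $a$;

(b) $\sum_aq(a)^{1-t}k(a)^t\ge\beta_h(t)$ for every $k\in\mathcal K_h$, with equality on the support of $\Lambda_{h,t}$.

*Proof.* Powers of vectors are entrywise. Minimize $\|v\|_{1/t}$ over the compact convex hull of $\{k^t:k\in\mathcal K_h\}$. Write the minimizer as $v=\mathbb E_\Lambda k^t$, its norm as $\nu$, and $q=(v/\nu)^{1/t}$. Then $q$ sums to one. It lies in $\mathcal K_h$ because $v(a)\le e^{td_h(a,b)}v(b)$.

The gradient of the norm at $v$ is $q^{1-t}$. Optimality gives $\langle q^{1-t},k^t\rangle\ge\langle q^{1-t},v\rangle=\nu$ for all $k\in\mathcal K_h$. The average of the left side under $\Lambda$ is $\nu$, so equality holds on the support. For any probability vector $\tilde q$, Hölder's inequality gives $\min_k\langle\tilde q^{1-t},k^t\rangle\le\langle\tilde q^{1-t},v\rangle\le\nu$. Thus $\nu=\beta_h(t)$. $\square$

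**Lemma A.2 (Local coupling).** For $p\in\mathcal K_h$ and $t\in[0,1]$, there is a Markov kernel $\kappa$ on $\mathcal U_h$ such that, with $q=q_{h,t}$,

$$
\sum_ap(a)\kappa(a,b)\left\{\frac{e^{d_h(a,b)}q(b)}{p(a)}\right\}^t\le\frac{q(b)}{\beta_h(t)}\qquad\text{for every }b. \tag{A.3}
$$

One may take $\kappa(a,\cdot)=q$ at $t=0$ and the identity kernel at $t=1$.

*Proof.* The endpoint cases hold with equality. For $0<t<1$, we need

$$
\sum_ap(a)^{1-t}\kappa(a,b)e^{td_h(a,b)}\le q(b)^{1-t}/\beta_h(t)\qquad\text{for every }b.
$$

As $\kappa$ varies, the vectors on the left form a compact convex set. If none satisfies these inequalities, strict separation gives $v\ge0$ with

$$
\sum_ap(a)^{1-t}\tilde v(a)>\frac1{\beta_h(t)}\sum_bq(b)^{1-t}v(b),\qquad \tilde v(a)=\min_be^{td_h(a,b)}v(b).
$$

We have $\tilde v\le v$, and the triangle inequality gives $\tilde v(a)\le e^{td_h(a,a')}\tilde v(a')$. Hence $\tilde v=\lambda k^t$ for some $\lambda\ge0$ and $k\in\mathcal K_h$. The left side is at most $\lambda$ by Hölder's inequality. The right side is at least $\lambda$ by Lemma A.1(b), a contradiction. $\square$

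### A.2 Lower bounds

The two lower bounds use the maximum and the minimum of the same pair of product weights.

*Proof of the lower bounds in Theorem 2.* The value $t=1$ in (2) gives trivial bounds, so fix $0<t<1$. Put $q=\bigotimes_hq_{h,t}$ and $k=\bigotimes_hk_h$, with independent $k_h\sim\Lambda_{h,t}$. Let $c_t=\{N\beta(t)\}^{-1/t}$. For each fixed state $y$, Markov's inequality and Lemma A.1(a) give

$$
\Pr\{c_tk(y)>q(y)\}\le c_t^t\beta(t)=1/N. \tag{A.4}
$$

*Adaptive procedures.* Compare the weights $q$ and $\max(q,c_tk)$, which belong to $\mathcal S$. Their totals are one and at least $c_t$. Run the procedure on both with the same random seed. The requests made on $q$ are independent of $k$. With at most $N/3$ requests, (A.4) shows that the two runs coincide with probability at least $2/3$.

Each run succeeds with probability at least $3/4$. With probability at least $1/6$, they coincide and both succeed. One interval then contains both totals, so the guaranteed ratio is at least $c_t$.

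*Nonadaptive procedures.* Compare $c_tk$ and $\min(q,c_tk)$. These also differ only where $c_tk>q$, and the requests are again independent of $k$. The first total is $c_t$. By the equality in Lemma A.1(b), the second is at most

$$
\sum_yq(y)^{1-t}\{c_tk(y)\}^t=c_t^t\beta(t)=1/N.
$$

The same argument gives ratio at least $Nc_t$. Taking suprema over $t$ proves both claims. $\square$

### A.3 A path from the proposal to the target

For a block $b$, write $q^\circ_b(y)=\prod_{h\in b}q_{h,0}(y_h)$. The path below depends on $\mu$ and is used only in the analysis.

**Lemma A.3 (Path with controlled marginals).** For each $s\in\mathcal S$, there are random states $W_0,\ldots,W_{2n}$ and $U_1,\ldots,U_{2n}$, fixed blocks $b_i$, and an event $\mathcal G$ with $\Pr(\mathcal G)\ge1-\eta$, satisfying the following.

(a) $W_0\sim\bar q$ and $W_{2n}\sim\mu$. The states $W_{i-1},U_i,W_i$ agree outside $b_i$.

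(b) For $W\in\{W_{i-1},W_i\}$ and every $N\ge1$,
$$\Pr(W=y,\ U_i=y',\ \mathcal G)\le A\{F(N)\mu(y)+N\bar q(y)\}\,q^\circ_{b_i}(y').$$

(c) On $\mathcal G$, each of $\log(\mu/q^\circ)$ and $\log(\bar q/q^\circ)$ differs by at most $1+2L$ between $U_i$ and either of $W_{i-1},W_i$. Also, $\log(\mu/\bar q)$ differs by at most $4+2L$ between $W_{i-1}$ and $W_i$.

*Proof. Construction.* Draw $X\sim\mu$, and write $p_h=\mu(\cdot\mid X_{<h})\in\mathcal K_h$. Given $X$, draw $Y_{h,j}$ independently for all $h$ and $0\le j\le T$. Here $Y_{h,j}$ is obtained from $X_h$ by the kernel of Lemma A.2 for $p_h$ and level $j/T$. Put $Y^{(i)}=(Y_{h,Tt_{ih}})_h$. Then $Y^{(0)}\sim q^\circ$ and $Y^{(n)}=X$.

Let $\xi_{h,0}=Y_{h,0}$, and draw fresh independent $\xi_{h,j}\sim q_{h,j/T}$ for $j\ge1$. Then $\xi^{(i)}=(\xi_{h,Tt_{ih}})_h$ has law $q^{(i)}$. With $\iota$ independent and uniform on $\{0,\ldots,n\}$, set

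$$
W_i=\xi^{(\min\{\iota,\,n-i\})},\qquad W_{n+i}=Y^{(i)}\qquad(0\le i\le n).
$$

Step $i$ changes at most one fixed block $b_i$. Obtain $U_i$ from $W_i$ by redrawing that block independently from $q^\circ$. This gives (a). For $i\le n$, the law of $W_i$ is a mixture of the stage proposals and is at most $(n+1)\bar q$.

*Marginals in the second half.* Fix a stage $i=jB+l$. Put $t=j/T$ and $q_h=q_{h,t_{ih}}$, and define

$$
G_i(x)=\prod_{h:\,t_{ih}>t}\frac{p_h(x_h)}{q_h(x_h)},\qquad
\lambda_h=\frac{e^{d_h(x_h,y_h)}q_h(y_h)}{p_h(x_h)}.
$$

Successive conditioning and $\psi(2)\le L_h^2$ give $\mathbb EG_i(X)\le e^V$. Thus $\mathcal G_1=\{\max_iG_i(X)\le e^T\}$ fails with probability at most $(n+1)e^{V-T}$.

By (1), $\prod_h\lambda_h\ge q^{(i)}(y)/\mu(y)$. Since $q_h\in\mathcal K_h$, also $\lambda_h\ge q_h(x_h)/p_h(x_h)$. Whenever $G_i(x)\le e^T$, these imply

$$
1\le e\,\{\mu(y)/q^{(i)}(y)\}^t\prod_h\lambda_h^{t_{ih}}.
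$$

Multiply by the joint probability $\prod_hp_h(x_h)\kappa_h(x_h,y_h)$ and sum over $x$, dropping the restriction on the right. Sum over $x_H$ first, then $x_{H-1}$, and so on. Each sum is bounded by (A.3), whose right side does not depend on the earlier coordinates. Hence

$$
\Pr(Y^{(i)}=y,\ \mathcal G_1)\le\frac{e\,\mu(y)^tq^{(i)}(y)^{1-t}}{\prod_h\beta_h(t_{ih})}\le\frac{e^{3/2}\mu(y)^tq^{(i)}(y)^{1-t}}{\beta(t)}.
$$

The last step uses the Lipschitz bound on $\log\beta_h$ and $V\le T$. Definition (2) gives $1/\beta(t)\le F(N)^tN^{1-t}$, which also holds at $t=0$. A weighted geometric mean is at most the sum of its terms, and $q^{(i)}\le(n+1)\bar q$. Therefore, along the whole path,

$$
\Pr(W_i=y,\ \mathcal G_1)\le A\{F(N)\mu(y)+N\bar q(y)\}. \tag{A.5}
$$

The redrawn block is independent of the $W_i$ and of $\mathcal G_1$. So (b) holds for every event $\mathcal G\subseteq\mathcal G_1$.

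*Size of the steps.* The log ratio of two members of $\mathcal S$ changes by at most $2L_h$ when coordinate $h$ changes. This proves (c) for single-group blocks.

For a packed block, let $f$ be $\log(\mu/q^\circ)$ or $\log(\bar q/q^\circ)$, and call $(y,y')$ *bad* if $|f(y)-f(y')|>1$. Suppose first that $y\sim q^\circ$ and $y'$ redraws the block. Given the other coordinates, $f(y)-f(y')$ has mean zero. Its squared difference constants sum to at most $8\sum_{h\in b}L_h^2\le1/T$. McDiarmid's inequality bounds the probability of a bad pair by $2e^{-2T}$.

If instead $y\sim\mu$ or $y\sim\bar q$, Cauchy–Schwarz and (A.2) give the bound $\sqrt2e^{V/2-T}$. Now apply (A.5) with $N=1$ and $F(1)\le e^{V/2}$. The probability that $\mathcal G_1$ holds and a given pair $(W,U_i)$ is bad for a given $f$ is at most $3Ae^{V-T}$.

Let $\mathcal G$ be the part of $\mathcal G_1$ with no bad pair in any packed block. There are at most $4n$ pairs and two functions, so

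$$
\Pr(\mathcal G^c)\le(n+1+24nA)e^{V-T}=O(T^6)\,e^{V-T}\le\eta
$$

for large $C_0$. On $\mathcal G$, part (c) for packed blocks follows from the triangle inequality. $\square$

### A.4 The nonadaptive interval

*Proof of the upper bound in Theorem 2(a).* Take $\eta=1/4$. Put $g=\mu/\bar q$, $\lambda=N/F(N)$, and $P'=16nAe^{4+2L}$. We claim that

$$
\bar g:=\mathbb E_{\bar q}\min(g,\lambda)\ge\frac1{P'F(N)}. \tag{A.6}
$$

On $\mathcal G$, the path starts with $g\ge\lambda$, ends with $g<\lambda$, or crosses $\lambda$ upward. At least one of these three parts of $\mathcal G$ has probability $1/4$ or more. In the first case $\bar g\ge\lambda/4$. In the second, $\bar g\ge\mu(g<\lambda)\ge1/4$. Both give (A.6), since $N\ge1$ and $F(N)\ge1$.

In the third case, Lemma A.3(c) places some $W_i$ with $i\ge1$ in the set $D=\{\lambda\le g\le e^{4+2L}\lambda\}$. On $D$ we have $F(N)\mu+N\bar q\le2e^{4+2L}N\bar q$. A union bound with (A.5) gives $1/4\le4nAe^{4+2L}N\bar q(D)$. Thus $\bar g\ge\lambda\bar q(D)\ge1/\{P'F(N)\}$.

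Let $\widetilde Z$ average $s/\bar q$ over $\lceil32P'N\rceil$ independent draws from $\bar q$. The variance of $\min(g,\lambda)$ is at most $\lambda\bar g$. Chebyshev's inequality and (A.6) give $\Pr(\widetilde Z<Z\bar g/2)\le1/8$. Markov's inequality gives $\Pr(\widetilde Z>8Z)\le1/8$. Hence $[\widetilde Z/8,\ 2P'F(N)\widetilde Z]$ contains $Z$ with probability at least $3/4$. Finally, $P'=O\{e^{2L}(1+V)^6\}$. $\square$

### A.5 The adaptive interval

*Proof of the upper bound in Theorem 2(b) and of part (c).* Fix $z$, and let $\mathsf M$ be the transition kernel in Algorithm 1. It is self-adjoint for $\langle\phi,\phi'\rangle=\sum_yw(y)\phi(y)\phi'(y)$. Holding with probability $1/2$ places its spectrum in $[0,1]$.

Put $\phi_0=\bar q/w$ and $\phi=\mathsf M^\ell\phi_0$, both with values in $[0,1]$. The final state has law $w\phi$, so

$$
\theta(z):=\mathbb E\widehat\theta(z)=\langle\phi_0,\mathsf M^\ell\phi_0\rangle=\mathbb E_{\bar q}\phi .
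$$

Keeping only the constant eigenfunction gives, for every $z$,

$$
\theta(z)\ge\frac{\langle\phi_0,1\rangle^2}{\langle1,1\rangle}=\frac z{z+Z}. \tag{A.7}
$$

Since $\langle\phi_0,\phi_0\rangle\le1$, the spectral decomposition also gives

$$
\sum_{y,y'}w(y)\mathsf M(y,y')\{\phi(y)-\phi(y')\}^2=2\langle\phi,\phi-\mathsf M\phi\rangle\le2\max_{0\le x\le1}(1-x)x^{2\ell}\le\frac1\ell. \tag{A.8}
$$

*A matching upper bound.* Suppose $z\le2Z/c$. Then $F(N)\mu+N\bar q\le2Nw$. For a pair $(y,y')=(W,U_i)$ that occurs on $\mathcal G$, Lemma A.3(c) shows that $w/q^\circ$ changes by a factor of at most $e^{1+2L}$. So $\mathsf M(y,y')\ge e^{-1-2L}q^\circ_{b_i}(y')/(2B)$. Lemma A.3(b) and (A.8) yield

$$
\mathbb E\big[\{\phi(W)-\phi(U_i)\}^2\mathbf 1_{\mathcal G}\big]\le\frac{4ABe^{1+2L}N}\ell\le\Big(\frac\eta{4n}\Big)^2.
$$

Sum the absolute differences over the $4n$ pairs and add $\Pr(\mathcal G^c)$. This gives $|\mathbb E_{\bar q}\phi-\mathbb E_\mu\phi|\le2\eta$. Because $w\phi$ is a probability law, $\mathbb E_{\bar q}\phi+(Z/z)\mathbb E_\mu\phi=1$. Consequently

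$$
\theta(z)\le\frac z{z+Z}+2\eta\qquad\text{whenever }z\le2Z/c. \tag{A.9}
$$

*The search over $z$.* We have $\mathbb E(z_0/Z)=1$ and, by (A.2), $\mathbb E(Z/z_0)\le e^V$. Thus $|\log(z_0/Z)|\le T$ with probability at least $7/8$, and then the grid meets $[Z,2Z)$. Given $z_0$, McDiarmid's inequality gives $|\widehat\theta-\theta|\le\eta$ on the whole grid, except with probability at most $2(4T+1)e^{-2J\eta^2}\le1/8$. Assume both events, and recall that $\eta\le1/60$.

By (A.7), the grid value in $[Z,2Z)$ has $\widehat\theta\ge1/2-\eta>2/5$. By (A.9), every grid value $z\le Z/(2c)$ has $\widehat\theta\le1/3+3\eta<2/5$. Hence $Z/(2c)<\hat z<2Z$, and the returned interval contains $Z$. Its ratio is $4c$.

If $N\ge N^\star$, then $c=1$ and (A.9) applies at $\hat z$. With $\theta^*=\hat z/(\hat z+Z)<2/3$,

$$
\left|\frac{\widehat Z}Z-1\right|=\frac{|\widehat\theta(\hat z)-\theta^*|}{\widehat\theta(\hat z)(1-\theta^*)}\le\frac{3\eta}{2/15}\le u.
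$$

The number of requests is at most $1+(4T+1)J(\ell+1)=O(e^{2L}T^{13}u^{-4}N)$, where $T=O\{(1+V)\log(2/u)\}$. This proves (c). Taking $u=1/2$ and enlarging $C_1$ proves (b). $\square$

### A.6 Exponents and mass certificates

*Proof of Corollary 3.* For (a), $\log F(e^{H\alpha})=HE(\alpha)$ and $P$ is polynomial in $H$. The function $E$ is finite and convex, hence continuous for $\alpha>0$. Apply Theorem 2 with $N=3e^{H\alpha}$ and with $N=e^{H\alpha}/P$.

For (b), at least one request is always needed, because $\mathcal S$ is closed under scaling. Each lower bound below is therefore trivial when its value of $N$ is less than one. Taking $N=N^\star$ in Theorem 2(b) gives $N_{\rm ad}\le PN^\star$. At $N=N^\star/5$ we have $F(N)/N\ge5$, so $N_{\rm ad}\ge N^\star/15$.

Put $\omega=(V+4)^{-1/2}$. By (A.1),

$$
\psi(1\pm\omega)\le\pm\omega\operatorname{KL}(k\,\|\,q)+\omega^2L_h^2/2.
$$

The minus sign gives $-\log\beta(1-\omega)\ge\omega I-1/2$. At $\log N=I-3/\omega$, this implies $\log F(N)\ge5/2>\log4$. Hence $N_{\rm na}\ge e^{I-3/\omega}/3$.

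For the converse we use the truncation argument of Chatterjee and Diaconis. Let $q$ be the product of the minimizers defining $I_h$, and put $g=\mu/q$. The plus sign, applied one coordinate at a time, gives $\mathbb E_\mu g^\omega\le e^{\omega I+1/2}$. So $\mu(g>\lambda)\le1/100$ for $\lambda=e^{I+6/\omega}$. Let $\widetilde Z$ average $s/q$ over $N'=\lceil100\lambda\rceil$ draws from $q$. Splitting $g$ at $\lambda$ gives

$$
\mathbb E|\widetilde Z/Z-1|\le\sqrt{\lambda/N'}+2\mu(g>\lambda)<1/8.
$$

Thus $[2\widetilde Z/3,\,2\widetilde Z]$ contains $Z$ with probability at least $3/4$.

For (c), Proposition 1 shows that $\log N^\star$ and $I$ are of order $V$, with ratio tending to $1/4$. The error terms in (b) are $o(V)$. $\square$

*Proof of Corollary 4.* For (a), choose $t\in(0,1)$ with $c_t>c'$, and multiply the weights $q$ and $\max(q,c_tk)$ of Appendix A.2 by $z^*/c'$. The first is the required product weight. The second has total above $z^*$, so $R$ is omitted on it with probability at most $\delta$. By (A.4), the two runs differ with probability at most $N'/N$.

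For (b), apply Theorem 2(c) to every region with failure probability $\delta/K$. Use the intervals $[\widehat Z_v/(1+u),\widehat Z_v/(1-u)]$. When all estimates are accurate, each interval contains $Z_v$, so every union passing the conservative test omits mass at most $\epsilon$.

Each interval also lies in $[\varsigma Z_v,Z_v/\varsigma]$, where $\varsigma=(1-u)/(1+u)$. A union with omitted mass $\epsilon'\le\varsigma^2\epsilon$ passes the test, since $(1-\epsilon)\epsilon'/\varsigma\le\epsilon\varsigma(1-\epsilon')$. The complexity bound follows from $\varsigma^2\ge1-4u$. $\square$

## B Supporting calculations

*Proof of Proposition 1(a).* By (A.1) and the mean value theorem, there are $t_1,t_2\in[0,1]$ with

$$
-\psi(t)=\tfrac12t(1-t)\psi''(t_1),\qquad \operatorname{KL}(k\,\|\,q)=\tfrac12\psi''(t_2).
$$

The tilted laws at $t_1$ and $t_2$ have density ratio in $[e^{-2L},e^{2L}]$. A variance is a minimum of mean squared deviations, so the two variances are within the same factors of each other. Maximize over $k$, minimize over $q$, and sum over groups to obtain

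$$
e^{-2L}t(1-t)I\le-\log\beta(t)\le e^{2L}t(1-t)I.
$$

Maximizing over $t$ proves the claim. $\square$

*Proof of Proposition 1(b).* For the lower bound, choose $a,b$ with $d_h(a,b)=L_h$, and let $k^\pm\propto e^{\pm d_h(\cdot,a)}$. Both laws belong to $\mathcal K_h$, and their entries are at least $e^{-L}/m$. Their log ratio has oscillation $2L_h$, so its absolute value is at least $L_h$ at some state. Therefore

$$
\Delta:=\|\sqrt{k^+}-\sqrt{k^-}\|_2^2\ge\frac{e^{-L}}m(e^{L_h/2}-1)^2\ge\frac{e^{-L}L_h^2}{4m}.
$$

By Cauchy–Schwarz, $\beta_h(1/2)\le\|(\sqrt{k^+}+\sqrt{k^-})/2\|_2=(1-\Delta/4)^{1/2}\le e^{-\Delta/8}$. Multiplying over groups gives the bound.

For the upper bound, take $q$ uniform, which belongs to $\mathcal K_h$ because a symmetric table is nonnegative. Every $k\in\mathcal K_h$ is proportional to a vector with entries in $[1,e^{L_h}]$. It is therefore a convex combination of normalized vectors with entries in $\{1,e^{L_h}\}$. By concavity of $k\mapsto\sum_aq(a)^{1-t}k(a)^t$, it suffices to treat these vectors. Constant vectors give $\psi=0$.

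Let the larger entry occur on a fraction $e^x/(1+e^x)$ of the states, and put $\varphi(x)=\log(1+e^x)$. Then

$$
-\psi(t)=(1-t)\varphi(x)+t\varphi(x+L_h)-\varphi(x+tL_h)=\int\tau(v)\varphi''(v)\,dv,
$$

where $\tau$ is the tent function on $[x,x+L_h]$ with peak $t(1-t)L_h\le L_h/4$ at $x+tL_h$. Its level set at a fraction $\gamma$ of the peak is an interval of length $(1-\gamma)L_h$. The function $\varphi''$ is positive, even, and decreasing in $|v|$, so centering these intervals at zero can only increase the integral. The maximum thus occurs at $t=1/2$ and $x=-L_h/2$, where it equals $\log\cosh(L_h/4)\le L_h^2/32$. $\square$
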